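# Minimax Rates for Attaining the Balance between Short-Term and Long-Term Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Short-term and long-term rewards are commonly balanced by maximizing their weighted sum, and the regret of this sum has order $n^{-1/2}$. We ask whether the learned policy also delivers each of the two rewards that the optimal policy delivers. Averaged over the weight, the minimax shortfall has order $n^{-1/2}$ only for finite policy classes. For every infinite class it is at least of order $n^{-2/5}$. For the hardest classes of Littlestone dimension $d$ it is $n^{-1/(4-3\cdot 2^{-d})}$ up to logarithms, so the exponents run through $2/5,\ 4/13,\ 8/29,\dots$. For every VC class of infinite Littlestone dimension, including thresholds and linear rules, it has order exactly $n^{-1/4}$. The doubly robust learner attains all the upper bounds when long-term outcomes are missing. The lower bounds persist when the distribution of the short-term data is known. Consequently, the weighted and constrained formulations of the problem are not statistically equivalent.

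## 1. Introduction

Many interventions pay off on two time scales. A recommender earns clicks today and retention next year, and a training program may lower current income while raising later employment. Wu et al. (2024) formalized policy learning for such problems, allowing the long-term outcome to be missing. They start from the goal of maximizing one reward while keeping the other above a floor. They then pass to a weighted sum of the two rewards and give an $n^{-1/2}$ rate for its regret.

A guarantee for the sum does not say how the sum is divided. Two policies can have almost the same weighted value while one gives up much more short-term reward. This matters when the weight was introduced in order to protect that reward.

We therefore ask: *at a typical weight, how quickly can a learned policy match both rewards of the optimal policy?* For the weighted regret, every nontrivial VC class has the same exponent. For the individual rewards, there is an infinite hierarchy of exponents. It is indexed by the Littlestone dimension, a parameter from online learning, although the data are i.i.d.

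Our contributions are as follows.

- We find the sharp worst-case exponent $1/(4-3\cdot2^{-d})$ for each Littlestone dimension $d$. The extremal classes are built from lines in finite planes.
- We show that every VC class of infinite Littlestone dimension has exponent $1/4$, and that no class has an exponent strictly between $2/5$ and $1/2$.
- We show that the learner of Wu et al. attains the upper bounds without tuning, with explicit dependence on follow-up and nuisance errors.
- We deduce that a pair of rewards can be polynomially harder to attain when specified by a weight than when specified by a floor.

## 2. Related Work

**Balancing short-term and long-term rewards.** Root-$n$ regret over VC classes is standard in policy learning (Kitagawa & Tetenov, 2018; Athey & Wager, 2021). We use the model and scores of Wu et al. (2024); see also Kallus & Mao (2020). Yang et al. (2024) point out that linear weighting can give suboptimal policies when several rewards are related. The obstacle studied here is statistical, and it concerns the very policies that linear weighting targets.

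**Estimation of trade-off frontiers.** Viviano & Bradic (2024) give root-$n$ guarantees for an estimated Pareto frontier over VC classes. Liu & Molinari (2024) obtain root-$n$ inference for support points under margin and smoothness conditions. The closest question appears in Fallah et al. (2025). They observe that a small weighted loss can hide a redistribution between two groups, and they prove root-$n$ bounds for both group errors in linear regression. Constrained learning has been studied in Neyman–Pearson classification (Cannon et al., 2002; Scott & Nowak, 2005; Kalan & Kpotufe, 2024). We impose no margin, smoothness, or parametric condition, and root-$n$ rates then fail for every infinite class.

**Techniques.** Square-root stability of gradients of convex functions is known (Chazal et al., 2010; Delalande & Mérigot, 2023), and our $n^{-1/4}$ upper bound is an instance of it. The faster bounds use the predictor of Littlestone (1988) to cover a class by subclasses of smaller dimension. A related induction bounds class sizes in *Shattering, Stars, and Thresholds* (2026). Our Ramsey argument adapts the indiscernible sequences of model theory. Littlestone's notions also govern private learning (Alon et al., 2019) and universal learning (Bousquet et al., 2021), but we know of no earlier occurrence of the exponents found here.

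## 3. Problem Formulation

### 3.1. Notation and Setup

**Notation.** Let $X\in\mathcal X$ be the features and $A\in\{0,1\}$ the treatment. The potential short-term and long-term outcomes $S(a),Y(a)$ lie in $[0,1]$, with $S=S(A)$ and $Y=Y(A)$. The indicator $R$ records whether $Y$ is observed. Write $e_a(x)=\mathbb P(A=a\mid X=x)$ and $r(a,x,s)=\mathbb P(R=1\mid A=a,X=x,S=s)$.

**Setup.** We observe $n$ independent copies of $(X,A,S,R,RY)$. For $\omega\in(0,1/2]$, let $\mathcal P_\omega$ be the set of laws satisfying the following.

**Assumption 3.1.** For $a=0,1$:

(a) $(S(a),Y(a))\perp A\mid X$;

(b) $R\perp Y\mid X,A,S$;

(c) $e_a(x)\,r(a,x,s)\ge\omega$ for all $x,s$.

The effective sample size is $\bar n=n\omega$, and we assume $\bar n\ge1$. The policy class $\Pi$ contains at least two measurable maps $\mathcal X\to\{0,1\}$. To avoid measurability issues, $\Pi$ is countable and points of $\mathcal X$ are measurable.

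The *Littlestone dimension* $\mathrm{Ldim}(\Pi)$ is the largest depth of a complete binary tree, with internal nodes labeled by points, such that the labels along every root-to-leaf path are realized by some policy. It is at least the VC dimension. Treating at most $d$ levels of a categorical feature gives Littlestone dimension at most $d$. Thresholds, linear rules, and fixed-depth trees on real features, with rational parameters, have finite VC dimension and infinite Littlestone dimension.

### 3.2. Formulation

The rewards are $\mathbb V(\pi;s)=\mathbb E[S(\pi(X))]$ and $\mathbb V(\pi;y)=\mathbb E[Y(\pi(X))]$. For $\lambda\in[0,1]$, set
$$U_\lambda(\pi)=(1-\lambda)\mathbb V(\pi;s)+\lambda\mathbb V(\pi;y),\qquad h(\lambda)=\sup_{\pi\in\Pi}U_\lambda(\pi),$$
and let $\mathrm{Reg}_\lambda(\pi)=h(\lambda)-U_\lambda(\pi)$.

Let $\mathbb V^*_s(\lambda)$ and $\mathbb V^*_y(\lambda)$ be the rewards of the optimal policy. Lemma 4.1 shows that they are well defined for almost every $\lambda$. The *shortfall* of $\pi$ is
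$$L_\lambda(\pi)=\max\{\mathbb V^*_s(\lambda)-\mathbb V(\pi;s),\ \mathbb V^*_y(\lambda)-\mathbb V(\pi;y)\}\in[0,1].$$
We study the minimax risk
$$\mathcal R_n(\Pi)=\inf_{\hat\pi}\ \sup_{\mathbb P\in\mathcal P_\omega}\ \mathbb E\int_0^1L_\lambda(\hat\pi_\lambda)\,d\lambda .$$
A learner receives the data, the weight $\lambda$, and the design $(e,r)$. It may randomize, and it returns $\hat\pi_\lambda\in\Pi$. Our upper bounds also cover estimated designs.

## 4. Optimal Rewards and Challenges

### 4.1. Optimal Rewards

The map $\lambda\mapsto U_\lambda(\pi)$ is a line with *slope* $D(\pi)=\mathbb V(\pi;y)-\mathbb V(\pi;s)\in[-1,1]$. Hence $h$ is convex, and it is differentiable outside a countable set.

**Lemma 4.1.** *Suppose $h$ is differentiable at $\lambda\in(0,1)$. Along any sequence of policies whose regret tends to zero, the rewards converge to*
$$\mathbb V_s^*(\lambda)=h(\lambda)-\lambda h'(\lambda),\qquad \mathbb V_y^*(\lambda)=h(\lambda)+(1-\lambda)h'(\lambda).$$
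*Moreover, every $\pi\in\Pi$ satisfies*
$$\min(\lambda,1-\lambda)\,|D(\pi)-h'(\lambda)|\le L_\lambda(\pi)-\mathrm{Reg}_\lambda(\pi)\le|D(\pi)-h'(\lambda)|.$$

Lemma 4.1 (see Appendix A for the proof) shows that a learner must match the derivative of $h$ as well as its value.

### 4.2. Challenges

- **Ties.** At a single fixed weight, the worst-case shortfall need not vanish. At $\lambda=1/2$, a treatment with short-term effect $-1/4$ and long-term effect $1/4\pm\zeta$ is almost tied with control, yet the wrong choice has shortfall about $1/4$. Averaging over $\lambda$ discounts isolated ties. The question becomes how many near-ties a class can sustain.
- **Competing policies.** Adding policies changes the target and can remove near-ties by dominating them. A lower bound for a subclass therefore does not automatically apply to the whole class.

## 5. Minimax Rates

For $d\ge1$, let
$$\gamma_d=\frac1{4-3\cdot2^{-d}} .$$

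**Theorem 5.1 (Minimax Rates).** *The following hold, with constants depending only on the policy class.*

*(a) If $\Pi$ is finite, then $\mathcal R_n(\Pi)\asymp\bar n^{-1/2}$.*

*(b) If $\Pi$ is infinite and $\mathrm{Ldim}(\Pi)=d<\infty$, then*
$$\bar n^{-2/5}\lesssim\mathcal R_n(\Pi)\lesssim\bar n^{-\gamma_d}\log^4n .$$
*For every $d\ge1$, some class $\Pi_d$ of Littlestone dimension $d$ satisfies $\mathcal R_n(\Pi_d)\gtrsim\bar n^{-\gamma_d}$.*

*(c) If $\Pi$ has finite VC dimension and $\mathrm{Ldim}(\Pi)=\infty$, then $\mathcal R_n(\Pi)\asymp\bar n^{-1/4}$.*

*(d) If $\Pi$ has infinite VC dimension, then $\mathcal R_n(\Pi)\asymp1$.*

*The lower bounds remain valid when the learner knows the law of $(X,A,S,R)$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendices C and D.

For linear rules, weighted regret $\varepsilon$ requires an effective sample of order $\varepsilon^{-2}$, whereas shortfall $\varepsilon$ requires order $\varepsilon^{-4}$. Since $\gamma_1=2/5$, part (b) also settles every infinite class of dimension one. For example, choosing one site to treat from an unbounded list requires order $\varepsilon^{-5/2}$, up to logarithms. Additional short-term data cannot improve these worst-case exponents.

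## 6. Policy Learning for Attaining Both Rewards

### 6.1. Estimation of the Rewards

Define
$$\mu_a(X)=\mathbb E[S\mid X,A=a],\qquad \tilde m_a(X,S)=\mathbb E[Y\mid X,S,A=a,R=1],$$
$$m_a(X)=\mathbb E[\tilde m_a(X,S)\mid X,A=a].$$
Under Assumption 3.1, $\mu_a(X)=\mathbb E[S(a)\mid X]$ and $m_a(X)=\mathbb E[Y(a)\mid X]$. Table 2 of Wu et al. defines $m_a$ as a complete-case regression. The iterated form above is the one needed when follow-up depends on $S$.

Split the sample into two halves and evaluate the following scores on each half, with nuisance functions fitted on the other:
$$\hat\Gamma^s_a=\hat\mu_a+\frac{\mathbb I(A=a)}{\hat e_a}(S-\hat\mu_a),$$
$$\hat\Gamma^y_a=\hat m_a+\frac{\mathbb I(A=a)}{\hat e_a}(\hat{\tilde m}_a-\hat m_a)+\frac{\mathbb I(A=a)R}{\hat e_a\hat r}(Y-\hat{\tilde m}_a).$$
For $o\in\{s,y\}$, let $\hat{\mathbb V}(\pi;o)$ be the sample mean of $\hat\Gamma^o_{\pi(X)}$. The learned policy $\hat\pi_\lambda$ maximizes $(1-\lambda)\hat{\mathbb V}(\pi;s)+\lambda\hat{\mathbb V}(\pi;y)$, with ties broken by a fixed enumeration of $\Pi$.

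We assume that the fitted regressions lie in $[0,1]$, that $\hat e_a\ge e_a/2$, and that $\hat r\ge r/2$. Given $X$ and the training half, the biases of the two scores are $(1-e_a/\hat e_a)(\hat\mu_a-\mu_a)$ and
$$\Big(1-\frac{e_a}{\hat e_a}\Big)(\hat m_a-m_a)+\frac{e_a}{\hat e_a}\,\mathbb E\Big[\Big(1-\frac r{\hat r}\Big)(\hat{\tilde m}_a-\tilde m_a)\,\Big|\,X,A=a\Big].$$
Let $\hat\beta$ be the largest $L_2(\mathbb P_X)$ norm of these biases over halves, arms, and outcomes. Put $\kappa_n=1/\bar n+\mathbb E\hat\beta^2$. With a known design, $\hat\beta=0$ regardless of the fitted regressions.

### 6.2. Upper Bounds

**Theorem 6.1 (Shortfall of the Learned Policy).** *Under Assumption 3.1, $\mathbb E\int_0^1L_\lambda(\hat\pi_\lambda)\,d\lambda$ is at most*

*(a) $C_\Pi\,\kappa_n^{1/2}$ if $\Pi$ is finite;*

*(b) $C(v\kappa_n)^{1/4}$ if $\Pi$ has VC dimension $v$;*

*(c) $C_d\,\kappa_n^{\gamma_d}\log^4n$ if $\mathrm{Ldim}(\Pi)=d$.*

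Two lemmas, proved in Appendix A, explain these rates. The first controls the slopes of nearly optimal policies.

**Lemma 6.2.** *Let $\Pi'\subseteq\Pi$, $\eta>0$, and let $E\subseteq[0,1]$ be measurable. For $\lambda\in E$, let $\pi_\lambda,\pi'_\lambda\in\Pi'$ be measurable selections with regret at most $\eta$. Put $I=\int_E|D(\pi_\lambda)-D(\pi'_\lambda)|\,d\lambda$.*

*(a) $I\le|\Pi'|^2\eta$.*

*(b) If $D(\Pi')$ lies in an interval of length $H$, then $I\le3\sqrt{H\eta}$.*

*(c) Suppose that a fixed union of $M$ intervals of length $\delta$ contains at least one of the two slopes for each $\lambda\in E$. Then $I\le\delta+4M\eta\,(1+\log_+(1/\eta))$.*

The second shows that the slopes of a Littlestone class form a sparse set under every law.

**Lemma 6.3.** *Let $\mathrm{Ldim}(\Pi)=d\ge1$.*

*(a) There is a measurable $f:\mathcal X\to\{0,1\}$ with the following property. For every law and every $p\in(0,1]$, the policies with $\rho(\pi):=\mathbb P(\pi(X)\ne f(X))>p$ are covered by at most $Cd\,p^{-1}\log(e/p)$ subclasses of Littlestone dimension at most $d-1$.*

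*(b) For $\delta\in(0,1]$, the set $D(\Pi)$ is covered by at most $C_d\{\delta^{-1}\log(e/\delta)\}^{1-2^{-d}}$ intervals of length $\delta$.*

Policies close to $f$ have similar slopes and can be compared accurately. Policies far from $f$ fall into few subclasses of lower dimension. The exponent $\gamma_d$ comes from the distance at which these two effects meet.

### 6.3. Lower Bounds

Let $\mathcal R^0_n\le\mathcal R_n$ be the minimax risk over laws with finitely supported $X$, with $e_a=1/2$, and with $R\sim\mathrm{Bern}(2\omega)$ independent of all other variables.

Our constructions place reward pairs along a parabola. A small change in the long-term outcome then decides whether the even or the odd vertices are optimal. Given $N$ and $\Delta>0$, define
$$z(\nu)=\Delta\Big(-\frac{\nu^2}{2N},\ \nu-\frac{\nu^2}{2N}\Big),\qquad0\le\nu\le N.$$
Both coordinates are $\Delta$-Lipschitz. The first decreases and the second increases.

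**Lemma 6.4 (Interleaving).** *Divide $\{0,\dots,N-1\}$ into $G$ consecutive blocks of equal length at least $48$. Suppose there are*

- *a surjection $\nu:\Pi\to\{0,\dots,N-1\}$ and a finitely supported law $Q$ on $\mathcal X$,*
- *a function $\tau=(\tau_s,\tau_y):\mathcal X\to[-1/4,1/4]^2$, and*
- *functions $\psi_1,\dots,\psi_G:\mathcal X\to[0,BG]$ with disjoint supports and $\mathbb E_Q\psi_g^2\le BG$,*

*such that every $\pi\in\Pi$ satisfies*
$$\mathbb E_Q[\pi\tau]=z(\nu(\pi)),\qquad \mathbb E_Q[\pi\psi_g]=\mathbb I\{\nu(\pi)\text{ is odd and in block }g\}.$$
*If $32BG\Delta\le N$ and $1200BG\bar n\Delta^2\le N^2$, then $\mathcal R^0_n(\Pi)\ge\Delta/128$.*

To use this lemma in an arbitrary class, we must remove competing policies. Let $\Pi'$ be a class on a finite set $\mathcal X'\subseteq\mathcal X$. We say that $\Pi$ *isolates $\Pi'$ with $J$ pins* if there are $J$ labeled points outside $\mathcal X'$ such that the policies agreeing with those labels restrict to exactly $\Pi'$.

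Identify a policy with the set it treats. On $N-1$ ordered points, the *chain* consists of the $N$ initial segments. The *star* consists of the empty set and the $N-1$ singletons.

**Lemma 6.5 (Isolation).**

*(a) If $\Pi$ isolates $\Pi'$ with $J$ pins, then $\mathcal R^0_n(\Pi)\ge\mathcal R^0_n(\Pi')/(2J+1)$.*

*(b) A VC class of infinite Littlestone dimension isolates chains of every size with a fixed number of pins.*

*(c) An infinite class of finite Littlestone dimension isolates stars of every size with a fixed number of pins, possibly after exchanging the treatment labels.*

Chains give the exponent $1/4$ and stars give $2/5$. The remaining exponents need a different construction.

**Proposition 6.6.** *For every $d\ge2$, there is a class $\Pi_d$ on a countable domain with $\mathrm{Ldim}(\Pi_d)=d$ and $\mathcal R^0_n(\Pi_d)\ge c_d\,\bar n^{-\gamma_d}$ for all $\bar n\ge1$.*

### 6.4. Comparison with the Constrained Formulation

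For a feasible floor $\alpha$, let $F(\alpha)=\sup\{\mathbb V(\pi;y):\pi\in\Pi,\ \mathbb V(\pi;s)\ge\alpha\}$. The relaxed-constraint argument of Cannon et al. (2002) gives the following (see Appendix B).

**Proposition 6.7.** *Suppose the design is known and $\Pi$ has VC dimension $v$. There is a learner $\tilde\pi_\alpha$ such that, for every feasible $\alpha$,*
$$\mathbb E\max\{0,\ \alpha-\mathbb V(\tilde\pi_\alpha;s),\ F(\alpha)-\mathbb V(\tilde\pi_\alpha;y)\}\le C\sqrt{v\log n/\bar n}.$$

If the optimum at weight $\lambda$ is attained, then $F(\mathbb V^*_s(\lambda))\ge\mathbb V^*_y(\lambda)$. A planner who specifies the floor $\alpha=\mathbb V_s^*(\lambda)$ thus obtains both optimal rewards at nearly the root-$n$ rate. Under Theorem 5.1(c), a planner who specifies the same target through $\lambda$ faces the rate $\bar n^{-1/4}$. The two formulations differ because the map from weights to floors is itself hard to learn.

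## 7. Conclusion

Small weighted regret does not give an equally accurate balance between short-term and long-term rewards. The worst-case exponent decreases strictly with the Littlestone dimension, from $2/5$ to $1/4$, and common policy classes lie at the slow end.

Three limitations remain. The bounds in Theorem 5.1(b) for the hardest classes differ by logarithms. For $d\ge2$, we do not determine the exponent of each individual class. Finally, our results are minimax statements, so a particular population may allow faster convergence.

## Appendix A. Proofs of Lemmas 4.1, 6.2, and 6.3

**Proof of Lemma 4.1.** For all $\lambda'$, we have $U_\lambda(\pi)+(\lambda'-\lambda)D(\pi)\le h(\lambda')$. Along a sequence with vanishing regret, every limit point of the slopes is therefore a subgradient of $h$ at $\lambda$, and so equals $h'(\lambda)$. The limits of the rewards follow from
$$\mathbb V(\pi;s)=U_\lambda(\pi)-\lambda D(\pi),\qquad \mathbb V(\pi;y)=U_\lambda(\pi)+(1-\lambda)D(\pi).$$
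With $t=D(\pi)-h'(\lambda)$, the same identities give $L_\lambda(\pi)=\mathrm{Reg}_\lambda(\pi)+\max\{\lambda t,-(1-\lambda)t\}$. ∎

**Proof of Lemma 6.2.** (a) Two lines whose slopes differ by $t>0$ are within $\eta$ of each other on a set of length at most $2\eta/t$. Each unordered pair thus contributes at most $2\eta$.

(b) Let $g(\lambda)=\sup_{\pi\in\Pi'}U_\lambda(\pi)$ for $\lambda\in\mathbb R$. If $\pi\in\Pi'$ has regret at most $\eta$ at $\lambda$, then $\pm tD(\pi)\le g(\lambda\pm t)-g(\lambda)+\eta$ for every $t>0$. Hence
$$t\,|D(\pi_\lambda)-D(\pi'_\lambda)|\le2\eta+\int_0^t\{g'(\lambda+u)-g'(\lambda-u)\}\,du .$$
The function $g'$ is nondecreasing with total increase at most $H$. Thus $\int_{\mathbb R}\{g'(\lambda+u)-g'(\lambda-u)\}\,d\lambda\le2uH$, and $I\le2\eta/t+tH$. Optimize over $t$.

(c) Suppose $\pi$ has regret at most $\eta$ at $\lambda$, and $\pi'$ has regret at most $\eta$ at $\lambda'$. Adding the two comparisons between them gives
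$$(D(\pi')-D(\pi))(\lambda'-\lambda)\ge-2\eta.\tag{A.1}$$
Assign each $\lambda\in E$ to the first interval that contains one of its two slopes. Let $E'$ be the set assigned to $[c,c+\delta]$, with infimum $\lambda_-$ and supremum $\lambda_+$. Fix $\lambda\in E'\cap(\lambda_-,\lambda_+)$ and apply (A.1) with $\lambda'\in E'$ approaching either endpoint. Both slopes at $\lambda$ then lie in
$$\Big[c-\frac{2\eta}{\lambda-\lambda_-},\ c+\delta+\frac{2\eta}{\lambda_+-\lambda}\Big].$$
Their difference is also at most $2$. So $E'$ contributes at most $\delta|E'|+2\int_0^1\min(2,2\eta/t)\,dt$. Sum over the $M$ intervals. ∎

**Proof of Lemma 6.3.** (a) Set $f(x)=1$ if $\{\pi:\pi(x)=1\}$ has dimension $d$, and $f(x)=0$ otherwise. Dimension $d$ is witnessed by a finite subclass, so $\{f=1\}$ is a countable union of measurable sets. The two label classes at $x$ cannot both have dimension $d$. Hence $\Pi_x=\{\pi:\pi(x)\ne f(x)\}$ has dimension at most $d-1$.

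The sets $\{\pi\ne f\}$ have VC dimension at most $d$. By the ε-net theorem (Haussler & Welzl, 1987; Blumer et al., 1989), some set of at most $Cd\,p^{-1}\log(e/p)$ points meets each of them that has probability above $p$. The corresponding classes $\Pi_x$ form the cover.

(b) We use induction on $d$. A class of dimension zero has one slope. Conditional treatment effects lie in $[-1,1]$, so
$$|D(\pi)-D(f)|\le2\rho(\pi).\tag{A.2}$$
Put $T=\delta^{-1}\log(e/\delta)$ and $p=\delta T^{1-2^{-d}}\ge\delta$. The policies with $\rho\le p$ need at most $4p/\delta+1\le5T^{1-2^{-d}}$ intervals. If $p<1$, then by (a) and the induction hypothesis the others need at most
$$C_d\,p^{-1}\log(e/\delta)\,T^{1-2^{1-d}}=C_d\,T^{1-2^{-d}}$$
intervals. ∎

## Appendix B. Proofs of Theorem 6.1 and Proposition 6.7

We use two standard inequalities. Fix a binary function $f$ and a function $\Gamma$ of one observation. Let $\mathcal G=\{(\pi-f)\Gamma\}$, where $\pi$ ranges over a countable class of VC dimension at most $v$, with $v\ge1$. Let $Z$ be the supremum over $\mathcal G$ of the absolute difference between the mean and the sample mean, based on between $n/3$ and $n$ observations.

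- **(E1)** $\mathbb EZ\le C\sqrt{v\,\mathbb E\Gamma^2/n}$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).
- **(E2)** Suppose $|\Gamma|\le b$, $\sup_{g\in\mathcal G}\mathbb Eg^2\le\sigma^2$, and $b^2/n\le\sigma^2\le b^2$. Then $Z\le C\{\sigma\sqrt{v\log n/n}+bv\log n/n\}$ with probability at least $1-n^{-2}$ (Talagrand's inequality with Giné & Guillou, 2001, Proposition 2.1).

We apply them in each half, conditionally on the other half. Assumption 3.1(c) gives $|\hat\Gamma^o_a|\le C/\omega$ and $\mathbb E[(\hat\Gamma^o_a)^2\mid X]\le C/\omega$. Write $\xi_o(\pi)=\hat{\mathbb V}(\pi;o)-\mathbb V(\pi;o)$ and $\Xi=\sup_{o,\,\pi\in\Pi}|\xi_o(\pi)|$. By (E1) with $f\equiv0$ and $f\equiv1$,
$$\mathbb E\,\Xi\le C\sqrt{v/\bar n}+2\,\mathbb E\hat\beta\le C\sqrt{v\kappa_n}.\tag{B.1}$$

**Proof of Theorem 6.1.** Let $\pi^t_\lambda$ be the first policy with regret below $t$. By Lemma 4.1 and dominated convergence,
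$$\int_0^1L_\lambda(\hat\pi_\lambda)\,d\lambda\le\sup_\lambda\mathrm{Reg}_\lambda(\hat\pi_\lambda)+\lim_{t\downarrow0}\int_0^1|D(\hat\pi_\lambda)-D(\pi^t_\lambda)|\,d\lambda.\tag{B.2}$$

*Proof of (a) and (b).* The regret of $\hat\pi_\lambda$ is at most $2\Xi$. Apply Lemma 6.2(a) and (b) with $\eta=2\Xi+t$ and $H=2$. The limit in (B.2) is then at most both $2|\Pi|^2\Xi$ and $6\sqrt\Xi$. Conclude using (B.1), Jensen's inequality, and $L_\lambda\le1$.

*Proof of (c).* Take $f$ and $\rho$ from Lemma 6.3. Put $\ell=\log n$ and $\epsilon=C\sqrt{d\ell/\bar n}+2\hat\beta$, with $C$ large.

For each $p=2^j/\bar n\le2$, $j\ge0$, apply (E2) to $\{\pi:\rho(\pi)\le p\}$ with $\Gamma=\hat\Gamma^o_1-\hat\Gamma^o_0$, $b=C'/\omega$, and $\sigma^2=C'^2p/\omega$. By Cauchy–Schwarz, the bias contributes at most $2\hat\beta\sqrt{\rho(\pi)}$ to $\xi_o(\pi)-\xi_o(f)$. Hence, with probability at least $1-C/n$,
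$$|\xi_o(\pi)-\xi_o(f)|\le\epsilon\sqrt{\rho(\pi)}+\epsilon^2\qquad\text{for all }o\text{ and }\pi\in\Pi.\tag{B.3}$$

We show that on this event the left side of (B.2) is at most $C_d\ell^3\delta$, where $\delta=\epsilon^{2\gamma_d}$. This is trivial if $\epsilon>1$, so assume $\epsilon\le1$. Put $p_*=\delta^{2^{-d}}$. The definition of $\gamma_d$ gives
$$\epsilon=\delta^2p_*^{-3/2},\qquad\epsilon\le\delta.\tag{B.4}$$
By (B.3), the regret term in (B.2) is at most $4\epsilon\le4\delta$.

Fix $t\le\epsilon^2$. Let $p_j=2^j\epsilon^2$, stopping at the first value that is at least one. There are $O(\ell)$ such values. Let $E_j$ be the set of weights for which $j$ is the least index with
$$\max\{\rho(\hat\pi_\lambda),\rho(\pi^t_\lambda)\}\le p_j,$$
and let $I_j$ be the integral of $|D(\hat\pi_\lambda)-D(\pi^t_\lambda)|$ over $E_j$. By (A.2), $I_0\le4\epsilon^2$.

For $j\ge1$, empirical optimality and (B.3) show that both policies have regret at most $\eta_j=5\epsilon\sqrt{p_j}$ on $E_j$. We bound $I_j$ in two ways.

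First, both policies lie in $\{\rho\le p_j\}$, whose slopes lie in an interval of length $4p_j$. Lemma 6.2(b) and (B.4) give
$$I_j\le C\epsilon^{1/2}p_j^{3/4}=C\delta\,(p_j/p_*)^{3/4}.\tag{B.5}$$

Second, one of the two policies has $\rho>p_j/2$. Apply Lemma 6.3(a), and then Lemma 6.3(b) to each subclass. The slopes of all such policies are covered by at most
$$C_d\,p_j^{-1}\ell\,(\ell/\delta)^{1-2^{1-d}}\le C_d\,\ell^2\,\frac{p_*^2}{p_j\delta}$$
intervals of length $\delta$. Lemma 6.2(c) and (B.4) give
$$I_j\le\delta+C_d\,\ell^3\delta\,(p_*/p_j)^{1/2}.\tag{B.6}$$

Use (B.5) when $p_j\le p_*$ and (B.6) otherwise. The sum is at most $C_d\ell^3\delta$. Finally, $\mathbb E\epsilon^{2\gamma_d}\le C_d(\ell\kappa_n)^{\gamma_d}$ by Jensen's inequality, and failure of (B.3) costs at most $C/n$. ∎

Taking $\kappa_n=1/\bar n$ gives the upper bounds in Theorem 5.1(a)–(c). In part (d), the upper bound follows from $L_\lambda\le1$.

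**Proof of Proposition 6.7.** We may assume $v\log n\le\bar n$. Let $t=C\sqrt{v\log n/\bar n}$. By (E2), $\Xi\le t$ with probability at least $1-C/n^2$. Let $\tilde\pi_\alpha$ maximize $\hat{\mathbb V}(\pi;y)$ subject to $\hat{\mathbb V}(\pi;s)\ge\alpha-t$, choosing arbitrarily if no policy qualifies. When $\Xi\le t$, every truly feasible policy qualifies. Hence $\mathbb V(\tilde\pi_\alpha;s)\ge\alpha-2t$ and $\mathbb V(\tilde\pi_\alpha;y)\ge F(\alpha)-2t$. ∎

## Appendix C. Proofs of Lemmas 6.4–6.5 and the Lower Bounds in Theorem 5.1

**Proof of Lemma 6.4.** We use Assouad's method. Put $\zeta=4\Delta/N$. For $\sigma\in\{-1,1\}^G$, let $X\sim Q$ and let the potential outcomes be conditionally independent Bernoulli variables. Both control outcomes have mean $1/2$, and
$$\mathbb E[S(1)\mid X]=\tfrac12+\tau_s,\qquad\mathbb E[Y(1)\mid X]=\tfrac12+\tau_y+\zeta\sum_g\sigma_g\psi_g .$$
All means lie in $[1/8,7/8]$, because $\zeta BG\le1/8$.

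The outcome $Y(1)$ is observed with probability $\omega$. Flipping one sign therefore gives sample laws with Kullback–Leibler divergence at most $\bar n\cdot\frac{64}7\cdot4\zeta^2BG\le1/2$. By Pinsker's inequality, every test of $\sigma_g$ errs with probability at least $1/4$ under the uniform prior.

For a policy of index $\nu$ in block $g$,
$$U_\lambda=\frac12+\frac{\Delta N\lambda^2}2+\frac\Delta{2N}\Big\{-(\nu-N\lambda)^2+8\lambda\sigma_g\,\mathbb I(\nu\text{ odd})\Big\},$$
$$D=\Delta\nu+\zeta\sigma_g\,\mathbb I(\nu\text{ odd}).$$

Consider weights $\lambda\in[1/4,3/4]$ for which $N\lambda$ is at distance at least $3$ from every multiple of $N/G$. They have measure at least $1/2-6(G+1)/N\ge1/4$. For such a weight, there are indices of both parities within distance $1$ of $N\lambda$. Since $8\lambda\le6$, every optimal index satisfies $(\nu-N\lambda)^2\le7$, so it lies in the block $g$ surrounding $N\lambda$. Since $8\lambda\ge2$, every optimal index is odd if $\sigma_g=1$ and even if $\sigma_g=-1$.

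The parity of $\nu(\hat\pi_\lambda)$ is thus a test of $\sigma_g$. When it errs, the slope differs from $h'(\lambda)$ by at least $\Delta-\zeta\ge\Delta/2$. Lemma 4.1 then gives $L_\lambda\ge\Delta/8$. The Bayes risk is at least $\frac14\cdot\frac14\cdot\frac\Delta8$. ∎

**Proof of Lemma 6.5.** *Proof of (a).* Let $\theta=1/(2J+1)$. Given a law $\mathbb P'$ for $\Pi'$, form a mixture with mass $\theta$ on $\mathbb P'$ and mass $2\theta$ on each pin. At a pin, both outcomes equal one under the prescribed treatment and zero under the other.

A policy obeying all pins has rewards $1-\theta+\theta\mathbb V'(\pi;o)$, where $\mathbb V'$ refers to $\mathbb P'$. Any other policy has both rewards at most $1-2\theta$. So an obedient policy has $\theta$ times its shortfall under $\mathbb P'$, and any other policy has shortfall at least $\theta$.

A sample from the mixture can be simulated from a sample from $\mathbb P'$. Run a learner for $\Pi$ on it. Return the restriction of its output if that output obeys the pins, and any member of $\Pi'$ otherwise. The resulting shortfall is at most $1/\theta$ times the original one.

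*A Ramsey reduction.* In case (b), $\Pi$ realizes all patterns $1^i0^j$ on arbitrarily long sequences of points. This is Shelah's theorem (see Alon et al., 2019, Theorem 3).

In case (c), we use the theorem of Balogh & Bollobás (2005). It states that, for each $M$, every sufficiently large set system realizes on some $M$ points all singletons, all complements of singletons, or a chain of $M$ sets. Finite Littlestone dimension excludes long chains. Exchanging the treatment labels leaves $\mathcal R_n^0$ unchanged, so we may assume that singletons occur for every $M$.

In either case, color each subsequence of these points by the set of patterns that $\Pi$ realizes on it. Ramsey's theorem and König's lemma yield a set $\mathcal W$ of binary words with the following property. For every $M$, there is a sequence of $M$ distinct points such that, on each $j$-term subsequence with $j\le M$, $\Pi$ realizes exactly the words of length $j$ in $\mathcal W$. This has three consequences.

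1. $\mathcal W$ is closed under deleting letters.
2. For any word in $\mathcal W$, any position, and any $t$, at least one of $0^t$ and $1^t$ can be inserted at that position without leaving $\mathcal W$. To see this, evaluate a realizing policy on $2t$ additional points and delete surplus letters.
3. Words in $\mathcal W$ have a bounded number of alternations. Indeed, if $v$ is the VC dimension, then $(01)^{v+1}\notin\mathcal W$, since it contains every word of length $v+1$ as a subsequence.

*Proof of (b).* Write $\bar b=1-b$. Call a triple $(\mathbf u,b,\mathbf u')$ *good* if $\mathbf u\,b^t\bar b^t\mathbf u'\in\mathcal W$ for all $t$. The triple with $b=1$ and empty words is good. By property 3, we can choose a good triple that maximizes the number of alternations of $\mathbf u\,b\bar b\,\mathbf u'$.

We claim that $\mathbf u\,b^t\,\bar b\,b\,\bar b^t\mathbf u'\notin\mathcal W$ for some $t$. Otherwise, insert a constant block of length $t$ between the two middle letters. The same letter works for infinitely many $t$. By property 1, either $(\mathbf u,b,b\bar b\mathbf u')$ or $(\mathbf ub\bar b,b,\mathbf u')$ is good. Both have two more alternations, which is a contradiction.

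For this $t$, the word $\mathbf u\,b^t\,\mathbf w\,\bar b^t\mathbf u'$ belongs to $\mathcal W$ exactly when $\mathbf w$ has the form $b^i\bar b^j$. Pinning the fixed prefix and suffix isolates chains of every size.

*Proof of (c).* Let $j\ge1$ be the largest integer such that $(0^t1)^j0^t\in\mathcal W$ for all $t$. It exists by property 3. Choose $t$ so large that neither $(0^t1)^{j+1}0^t$ nor $0^t1^t$ belongs to $\mathcal W$. The latter is possible because long chains are excluded.

Put $\mathbf u=(0^t1)^{j-1}0^t$. If $\mathbf w$ has at most one $1$, then $\mathbf{uw}\in\mathcal W$. Conversely, suppose $\mathbf u11\in\mathcal W$. Insert a constant block of length $t$ after each of the last two letters. Neither block can be $1^t$, because $\mathbf u$ begins with $0^t$. This gives $(0^t1)^{j+1}0^t\in\mathcal W$, a contradiction. Pinning $\mathbf u$ therefore isolates stars of every size. ∎

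**Proof of the lower bounds in Theorem 5.1.**

*Proof of (a).* Put all mass on a point where two policies differ. Take independent Bernoulli potential outcomes with mean $1/2$, except that $Y(1)$ has mean $1/2\pm\zeta$ with $\zeta=1/(8\sqrt{\bar n})$. The divergence between the two sample laws is at most $1/2$. The wrong action is thus chosen with average probability at least $1/4$, and it has regret $\lambda\zeta$. The risk is at least $\zeta/8$.

*Proof of (b).* Consider the star on $\{1,\dots,N-1\}$, with $N=48G$ and $Q$ uniform. Give the empty set index $0$ and the singleton $\{x\}$ index $x$. Set
$$\Delta=\frac1{4N^2},\qquad\tau(x)=(N-1)z(x),\qquad\psi_g(x)=(N-1)\,\mathbb I(x\text{ is odd and in block }g).$$
Lemma 6.4 applies with $B=1152$ once $N^5\ge1800\bar n$. The least such $N$ gives risk $\gtrsim\bar n^{-2/5}$. Lemma 6.5(a) and (c) transfer this bound to $\Pi$.

For $\Pi_1$, take all singletons of a countably infinite set. For $d\ge2$, use Proposition 6.6.

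*Proof of (c).* Consider the chain on $\{1,\dots,N-1\}$, with $N\ge48$ even. Give its policies, in increasing order, the indices
$$0,\,2,\,\dots,\,N-2,\ N-1,\,N-3,\,\dots,\,1.$$
The odd policies are exactly those that treat the point $N/2$. Give this point mass $1/2$ and spread the remaining mass uniformly.

Put $\Delta=1/(16N)$. Let $\tau(x)$ be the change in $z(\nu)$ when $x$ is added, divided by $Q(x)$. Consecutive indices differ by at most two, so $\|\tau(x)\|_\infty\le4N\Delta=1/4$. Take $G=1$, $B=2$, and $\psi_1(x)=2\,\mathbb I(x=N/2)$. Lemma 6.4 applies once $N^4\ge10\bar n$, and the least such $N$ gives risk $\gtrsim\bar n^{-1/4}$. Now apply Lemma 6.5(a) and (b).

*Proof of (d).* Let $X$ be uniform on $2n$ shattered points. Take $S(0)=S(1)=0$, $Y(0)=1/2$, and $Y(1)=\sigma_X$, with independent uniform bits $\sigma_x$. At least half the points are unseen. At each unseen point, the learner errs with probability $1/2$ at cost $\lambda/2$. The risk is at least $\int_0^1\lambda/8\,d\lambda=1/16$.

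In each construction, including the pinned mixtures, all hypotheses share the same law of $(X,A,S,R)$. Revealing that law does not affect the bounds. ∎

## Appendix D. Proof of Proposition 6.6

We build one finite class for each power of two $k\ge8$. The class $\Pi_d$ is their union on disjoint domains, with each policy equal to zero outside its own domain.

**Step 1: a tree of indices.** Put
$$q_j=k^{2^{j-1}},\qquad M_j=q_1\cdots q_j=q_j^2/k,\qquad N=M_d=k^{2^d-1},\qquad\Delta=\frac1{64dkN}.$$
A node of depth $j\le d$ is a tuple $u=(i_1,\dots,i_j)$ with $0\le i_l<q_l$. Write $u^-$ for its parent. Set $\nu=0$ at the root and
$$\nu(u)=(i_1\bmod2)+2\lfloor i_1/2\rfloor\frac Nk+2\sum_{l=2}^ji_l\frac N{M_l}.$$
On the leaves, $\nu$ is a bijection onto $\{0,\dots,N-1\}$. Use $G=k/2$ blocks, each of length $2N/k\ge48$. A leaf has an odd index in block $g$ exactly when $i_1=2g-1$.

Let $w(u)=(w_s(u),w_y(u))=z(\nu(u))-z(\nu(u^-))$. At depth $j$ we have $0\le\nu(u)-\nu(u^-)\le2kN/q_j$. Hence
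$$w_s(u)\le0\le w_y(u),\qquad\|w(u)\|_\infty\le\frac1{32dq_j}.\tag{D.1}$$

**Step 2: realizing the increments.** The domain has $d$ disjoint levels. To each node $u$ of depth $j$ we attach a *cell* $C(u)$ in level $j$ such that
$$\mathbb E_Q[\mathbb I_{C(u)}\,\tau]=w(u).\tag{D.2}$$

At level 1, each cell is a separate point with mass $1/(2k)$ and $\tau=2k\,w(u)$. By (D.1), this lies in $[-1/4,1/4]^2$.

Level $j\ge2$ consists of the plane $\mathbb F_{q_j}^2$ and one private point for each node of depth $j$. Every point has mass $\theta_j=1/(4dq_j^2)$, so the level has mass at most $1/(2d)$. Split $\mathbb F_{q_j}$ into two equal halves. A plane point has $\tau=(-1/4,0)$ or $\tau=(0,1/4)$ according to which half contains its first coordinate.

There are $M_{j-1}=q_j/k$ nodes of depth $j-1$. Give them distinct nonvertical directions, and assign to the $q_j$ children of each node the $q_j$ parallel lines in its direction. Every such line has $q_j/2$ points of each type.

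The cell $C(u)$ contains $\lfloor4|w_s(u)|/\theta_j\rfloor$ points of the first type and $\lfloor4w_y(u)/\theta_j\rfloor$ points of the second type, all on the line of $u$. By (D.1), both numbers are at most $q_j/2$. The cell also contains the private point of $u$. The rounding error is below $\theta_j/4$ in each coordinate, so we can choose $\tau\in[-1/4,1/4]^2$ at the private point to make (D.2) exact.

Put the unused mass on an extra point with $\tau=0$. The policy of a leaf is the union of the $d$ cells along its path.

**Step 3: the risk.** Summing (D.2) along a path gives $\mathbb E_Q[\pi\tau]=z(\nu(\pi))$. Policies belonging to other values of $k$ vanish on the support of $Q$, and we give them index zero. Let $\psi_g$ equal $2k$ at the level-1 point with $i_1=2g-1$, and zero elsewhere.

The hypotheses of Lemma 6.4 hold with $B=4$ whenever
$$\bar n\le kN^4=k^{2^{d+2}-3}.$$
For the least such $k$,
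$$\mathcal R_n^0(\Pi_d)\ge\frac\Delta{128}=\frac{k^{-2^d}}{8192\,d}\ge c_d\,\bar n^{-2^d/(2^{d+2}-3)}=c_d\,\bar n^{-\gamma_d}.$$

**Step 4: the Littlestone dimension.** The cells have two properties:

(i) cells with the same parent are disjoint;

(ii) two distinct points of one level lie together in at most one cell.

The Littlestone dimension is at most the worst-case number of mistakes of any deterministic online predictor on sequences labeled by a policy in the class (Littlestone, 1988). Call a policy *surviving* if it contains all points on which a mistake has been made. Predict one exactly when every surviving policy contains the current point. By induction, the target policy always survives and every mistake occurs at a new point that it contains. After the first mistake, all survivors belong to the same $k$.

We claim that once $j$ mistakes have occurred on levels $1,\dots,j$, all survivors share their node of depth $j$. No further mistake can then occur on those levels.

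The claim is immediate for $j=1$. For $j\ge2$, the induction hypothesis allows at most $j-1$ mistakes on levels $1,\dots,j-1$. If two mistakes have occurred on level $j$, property (ii) identifies the node. Otherwise, exactly $j-1$ have occurred on the earlier levels, and they identify its parent. The remaining mistake then identifies the node by property (i).

Thus at most $d$ mistakes occur, and $\mathrm{Ldim}(\Pi_d)\le d$. Since $\gamma_d$ is strictly decreasing in $d$, Step 3 and Theorem 6.1(c) with $\omega=1/2$ exclude a smaller dimension. ∎
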